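# Pairwise Correlations Control the Data Size Needed for Removing Deceptive Patterns

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A pattern can be frequent in the true examples and infrequent in the false examples merely by chance. Haraguchi, Yagiura, Boros and Ibaraki proposed to estimate the data size at which such deceptive patterns vanish from random data with independent variables. We ask how much independence this comparison needs. We show that a bound on the largest eigenvalue $\lambda$ of the correlation matrix suffices, although a pattern may involve arbitrarily many variables. For $n$ variables of mean $\theta\to0$ with $\lambda=o(\ln n\theta)$, the needed size is asymptotically $\kappa\theta^{-1}\ln(n\theta)$, with the same explicit constant $\kappa$ as for independent variables. The condition on $\lambda$ is best possible. For variables of mean $1/2$, every distribution needs asymptotically at least as many examples as random data on $n/\lambda$ variables. We also give a tight upper bound for this case.

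***key words:*** *frequent/infrequent patterns, false discovery, pairwise independence, sharp threshold, probabilistic analysis*

## 1. Introduction

### 1.1 Background

Pattern mining examines so many candidates that a small data set yields good patterns even when its labels are meaningless. Haraguchi et al. [9] hypothesized that a data set must be larger than the size at which uniformly random data cease to contain good patterns. They supported this by experiments.

Real variables are not independent, and their joint distribution cannot be learned from a small sample. Pairwise correlations are much more accessible, but they do not even determine the probability of a pattern on three variables. We prove that they nevertheless control the needed data size, including its leading constant.

### 1.2 Preliminaries

A *literal* is a condition $x_j=0$ or $x_j=1$ on $x\in\{0,1\}^n$. A *pattern* is a conjunction of literals on distinct variables. Fix constants $0\le a_0<a_1<1$ and $0<\rho<1$.

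A *data set* $X$ of size $m$ consists of a list $X_1$ of $\lfloor\rho m\rfloor$ true examples and a list $X_0$ of the remaining false examples. All examples are drawn independently. Let $f(r,X_\omega)$ be the fraction of $X_\omega$ that satisfies $r$. We call $r$ an *$(a_1,a_0)$-pattern* if $f(r,X_1)\ge a_1$ and $f(r,X_0)\le a_0$.

Except in Corollary 2, both lists are drawn from one distribution $P$, the *domain*. The labels then carry no information, so every $(a_1,a_0)$-pattern is *deceptive*. The *random domain* of [9] is the uniform distribution. We write $P(r)$ for the probability that $r$ holds.

After deleting constant variables and complementing others, we may assume $\theta_j=P(x_j=1)\in(0,1/2]$. Let $\theta=\min_j\theta_j$. Let $\Gamma$ be the correlation matrix of the variables and $\lambda\in[1,n]$ its largest eigenvalue. Pairwise independence means $\lambda=1$.

We consider sequences of domains with $n\to\infty$, and always assume $m\to\infty$. "Whp" means with probability tending to 1. We treat two kinds of domains.

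**Assumption 1 (sparse):** $\theta\to0$ and $n\theta\to\infty$, and $\theta_j=(1+o(1))\theta$ holds uniformly on some set of $n(n\theta)^{-o(1)}$ variables.

**Assumption 2 (fair):** $\theta_j=1/2$ for all $j$.

Assumption 1 allows equal means, and also Zipf laws $\theta_j=j^{-\alpha}/2$ with $0<\alpha<1$.

### 1.3 Description of Problems and Results

Call $M$ the *needed data size* if, for every fixed $\varepsilon>0$, a deceptive pattern exists whp when $m\le(1-\varepsilon)M$, and none exists whp when $m\ge(1+\varepsilon)M$. Our problem is to decide when a dependent domain has the same needed size as an independent one.

Let $d(a\|c)=a\ln\frac ac+(1-a)\ln\frac{1-a}{1-c}$, and for $0<c<1$ put
$$\Lambda(c)=\rho\,d(\max\{a_1,c\}\|c)+(1-\rho)\,d(\min\{a_0,c\}\|c).$$
This function is positive and continuous. It decreases up to $\bar a=\rho a_1+(1-\rho)a_0$ and increases afterwards. Define the finite constants
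$$\kappa_S=\sup_c\frac{\ln(1/c)}{\Lambda(c)},\qquad \kappa_R=\sup_{k\in\mathbb N}\frac{k}{\Lambda(2^{-k})},\qquad \kappa_F=\sup_c\frac{\lfloor\log_2(1/c)\rfloor}{\Lambda(c)}.$$
Below, $\varepsilon>0$ is any constant, and $C$ depends only on $a_1,a_0,\rho,\varepsilon$.

**Theorem 1:** Let the domain be sparse, let $a_0>0$, and put $T=\theta^{-1}\ln(n\theta)$.

(i) If $\lambda=(n\theta)^{o(1)}$ and $m\le(\kappa_S-\varepsilon)T$, then whp a deceptive pattern exists.

(ii) If $m\ge(\kappa_S+\varepsilon)T+C\lambda/\theta$, then whp none exists.

**Corollary 1:** For $a_0>0$, every sparse domain with $\lambda=o(\ln n\theta)$ has needed data size $\kappa_S\theta^{-1}\ln(n\theta)$.

For example, draw a random point of a projective plane of order $q$, and let $x_j$ indicate whether it lies on the $j$th line. Here $\lambda<2$. This domain contains only $n$ distinct vectors, yet it needs $\kappa_Sq\ln q$ examples, just as independent variables with the same means do.

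**Theorem 2:** Let the domain be fair.

(i) If $n/\lambda\to\infty$ and $m\le(\kappa_R-\varepsilon)\ln(n/\lambda)$, then whp a deceptive pattern exists.

(ii) If $m\ge(\kappa_F+\varepsilon)\ln n+C\lambda$, then whp none exists.

The random domain needs $\kappa_R\ln n$ examples (Sect. 4.2). Thus (i) proves, asymptotically, the necessity asserted in [9] for every fair domain with $\lambda=n^{o(1)}$. Among these domains, *the random domain is the least deceptive*.

The gap between the two constants is real. It arises because patterns in the random domain can only have probabilities $2^{-k}$. For $\rho=1/2$ and the values $a_1=0.10$ and $a_0=0,\ 0.01,\ 0.02$ used in [9], the pairs $(\kappa_R,\kappa_F)$ are about $(122,122)$, $(174,178)$ and $(259,260)$.

Section 2 reviews earlier work. Section 3 proves the lower bounds, which are the main part of the paper. Section 4 proves the upper bounds and discusses tightness, and Sect. 5 concludes.

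## 2. Related Works

The analysis in [9] bounds the *expected number* of good patterns. It gives a sufficient size $O(n\log n)$ for distributions that are pointwise close to uniform. This expectation cannot yield our upper bounds. Let the variables be the $n=2^t-1$ nonzero parities of $t$ fair bits, so that $\lambda=1$. Considering the event that all true examples are zero shows that the expectation is at least $(2^n-1)(n+1)^{-m}$. It exceeds 1 until $m$ has order $n/\log n$, whereas $O(\log n)$ examples suffice by Theorem 2.

Riondato and Upfal [13] give sufficient sample sizes for itemset frequencies through VC dimension. Webb [14] controls false discoveries by multiple testing. Kirsch et al. [10] obtain a Poisson approximation for the number of frequent itemsets when the items are mutually independent. These works do not locate a threshold under dependence.

Three results are closer to ours.

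- Blanchard, Cohen and Kontorovich [4] show that, under nonpositive pairwise correlations, the expected largest deviation of a *single* variable is at least a quarter of its value under independence. We treat conjunctions of any length and obtain sharp constants.
- Lovig and Zadik [11] determine the optimum of random maximum $k$-set cover. In our terms, this is the extreme frequency of a pattern of probability $1/2$ on *mutually independent* variables, where $k=n^\alpha$ and $\alpha$ is small. Section 3.2 needs neither mutual independence nor these restrictions on the parameters.
- Guruswami and Mosheiff [8] show that random puncturings of low-bias *linear* codes avoid the local configurations that random linear codes avoid. A data set is a random puncturing of the code formed by its variables. Our codes are nonlinear, and our lower bounds assert that configurations are present.

We borrow several techniques. The truncation in Lemma 3 is the flatness method of [3], also used in [11]. Amplifying a small probability by concentration is due to Frieze [7]. Step 2 of Lemma 5 is in the spirit of Ahlswede, Gács and Körner [1]. Comparing a random walk's spectrum with its escape from small sets, as in Step 3, is familiar from [2].

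## 3. Lower Bounds on the Needed Data Size

### 3.1 Preliminaries

We use the following standard bounds; see [5], [12]. For basic facts on entropy $H$, mutual information $I$ and divergence $\mathrm{KL}$, see [6].

**Theorem 3:** Let $Y_1,\dots,Y_m$ be independent, and let $Z$ be a function of them.

(a) (Chernoff, Hoeffding) If the $Y_i$ are Bernoulli with mean $c$, their average is at least $a\ge c$ (resp., at most $a\le c$) with probability at most $e^{-md(a\|c)}\le e^{-2m(a-c)^2}$.

(b) (McDiarmid) If changing one $Y_i$ changes $Z$ by at most $B$, then $\Pr(|Z-\mathrm EZ|\ge t)\le2e^{-2t^2/(mB^2)}$.

(c) (Efron, Stein) If $Z_i$ is any function of the variables other than $Y_i$, then $\operatorname{Var}Z\le\sum_i\mathrm E(Z-Z_i)^2$.

Inner products and norms of functions of $x$ are those of $L^2(P)$. The definition of $\lambda$ gives, for every $h$,
$$\sum_j\langle x_j-\theta_j,h\rangle^2/\theta_j\le\lambda\|h\|^2.\tag{1}$$
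Also $\sum_j\Gamma_{ij}^2=(\Gamma^2)_{ii}\le\lambda$. Hence, for $0<\delta<1$, we can greedily select from any $n'$ variables at least $n'\delta^2/\lambda$ whose pairwise correlations lie in $[-\delta,\delta]$. We call such variables *$\delta$-uncorrelated*.

We identify a set $S$ of variables with the pattern that sets all of them to 0. Its indicator is $e_S=\prod_{j\in S}(1-x_j)$. Given disjoint groups $V_1,\dots,V_k$ of $N$ variables each, a *transversal* is a set $r=\{r_1,\dots,r_k\}$ with $r_i\in V_i$.

Fix $c\in(0,1)$ and distinct *target frequencies* $b_1,b_0\in(0,1)$. Put
$$K=\rho\,d(b_1\|c)+(1-\rho)\,d(b_0\|c),\qquad g_\omega(y)=y\frac{b_\omega}c+(1-y)\frac{1-b_\omega}{1-c}.$$
Let $Q_r$ be the law of a data set whose examples with label $\omega$ have density $g_\omega(e_r)/g_\omega(P(r))$ with respect to $P$. These densities lie between two positive constants. If $P(r)=c+o(1)$, they equal $g_\omega(e_r)+o(1)$. A subpattern of $r$ with probability $v+o(1)$ then acquires probability $q_\omega(v)+o(1)$, where
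$$q_\omega(v)=v\,g_\omega(c/v)=1-(1-v)g_\omega(0)\qquad(c\le v\le1).\tag{2}$$

**Lemma 1:** For $0\le\sigma\le1$, we have $d(q_\omega(c^\sigma)\|c^\sigma)\le\sigma\,d(b_\omega\|c)$.

**Proof:** Equality holds at $\sigma=0$ and $\sigma=1$. Put $w=c^\sigma g_\omega(0)$ and $y=q_\omega(c^\sigma)/w$. The second derivative of the left side in $\sigma$ is $(\ln c)^2w(\ln y-1+1/y)\ge0$. □

For a family $\mathcal F$ of patterns, let
$$\operatorname{dev}(X)=\min_{r\in\mathcal F}\max_\omega|f(r,X_\omega)-b_\omega|.$$
We say that $\mathcal F$ *hits the target* if $\operatorname{dev}(X)\to0$ in probability.

**Lemma 2:** If $\Pr(\operatorname{dev}(X)\le\zeta)\ge e^{-o(m)}$ for every fixed $\zeta>0$, then $\mathcal F$ hits the target.

**Proof:** One example changes $\operatorname{dev}$ by $O(1/m)$. Theorem 3(b) therefore forces $\mathrm E\operatorname{dev}\le\zeta+o(1)$ for every $\zeta$. □

When $a_0>0$, we can choose $b_1>a_1$ and $b_0<a_0$ with $K$ arbitrarily close to $\Lambda(c)$. Hitting the target then gives a deceptive pattern. Its frequencies change by $o(1)$ whp when we pass to a random subsample of size tending to infinity. It is therefore enough to prove each lower bound at one size that is at least the largest stated value of $m$.

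### 3.2 Sparse Domains

We first show that it suffices to find many patterns that overlap as they would under independence.

**Lemma 3:** Suppose $k=o(m)$ and $mK\le k\ln N$. Let $\mathcal F$ contain at least half of the transversals. Suppose that, uniformly,
$$P(S)=c^{|S|/k}+o(1)\quad\text{for all }r,r'\in\mathcal F\text{ and }S\subseteq r\cup r'.\tag{3}$$
Then $\mathcal F$ hits the target.

**Proof:** Let $\mathcal E_r$ be the event that $|f(A,X_\omega)-q_\omega(c^{|A|/k})|\le\zeta_n$ for all $A\subseteq r$ and both $\omega$. There are $2^{k+1}=e^{o(m)}$ conditions. By Theorem 3(a), we can let $\zeta_n\to0$ so slowly that $Q_r(\mathcal E_r)\ge1/2$ for all $r\in\mathcal F$. On $\mathcal E_r$, the density of $Q_r$ with respect to $P^m$ is $e^{mK+o(m)}$. Thus
$$\Pr(\mathcal E_r)\ge e^{-mK-o(m)}.$$

For $r,r'\in\mathcal F$, put $A=r\cap r'$, $\sigma=|A|/k$, $v=c^\sigma$, $u=c/v$ and
$$\psi_\omega=g_\omega(e_r)\,g_\omega(e_{r'})/g_\omega(ue_A).$$
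By (3), given $e_A=1$, the pair $(e_r,e_{r'})$ is within $o(1)$ of two independent bits of mean $u$. Hence (2) gives
$$\mathrm E_P\psi_\omega=(1-v)g_\omega(0)+vg_\omega(u)+o(1)=1+o(1).$$
On $\mathcal E_r\cap\mathcal E_{r'}$, the average of $\ln\psi_\omega$ over $X_\omega$ is $2d(b_\omega\|c)-d(q_\omega(v)\|v)+o(1)$. Apply Markov's inequality to the product of the $\psi_\omega$ over all examples. With Lemma 1, this gives
$$\Pr(\mathcal E_r\cap\mathcal E_{r'})\le e^{-(2-\sigma)mK+o(m)}\le N^{|A|}e^{-2mK+o(m)}.$$

Given $r$ and $A$, there are at most $N^{k-|A|}$ choices of $r'$. So the number $Y$ of events $\mathcal E_r$ that occur satisfies
$$\mathrm EY^2\le2^kN^{2k}e^{-2mK+o(m)}\le e^{o(m)}(\mathrm EY)^2.$$
Therefore $\Pr(Y>0)\ge e^{-o(m)}$, and Lemma 2 applies. □

Now assume the hypotheses of Theorem 1(i). Put $L=\ln(n\theta)$ and $k=\lfloor\theta^{-1}\ln(1/c)\rfloor$. Both tend to infinity. From the variables of mean $(1+o(1))\theta$, select $kN$ that are $(1/L)$-uncorrelated, where $N=e^{(1+o(1))L}$. Divide them into $k$ groups of size $N$. Only these variables are used in the rest of this subsection. Define
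$$\Delta_j(S)=P(S\mid x_j=1)-P(S).$$

The next lemma is the key to (3). A union bound can handle only very short patterns $S$, and we reach the long ones by analytic continuation.

**Lemma 4:** Fix $\beta\in(0,1)$. For large $n$, at least half of the transversals $r$ have the following property. For every $S$ with $|S|\le2k$, at most $\beta k$ variables $j\in r\setminus S$ satisfy $|\Delta_j(S)|>\beta$.

**Proof:** Put $\alpha=\beta/4$. Call $j$ *exceptional for $U$* if $|\Delta_j(U)|>1/L$. We have $\langle x_j-\theta_j,e_U\rangle=\theta_j\Delta_j(U)$. So by (1), at most $\lambda L^2/\theta=ke^{o(L)}$ variables are exceptional for a given $U$.

The number of them in a uniformly random transversal is a sum of independent indicators, with total mean $\mu\le ke^{-(1-o(1))L}$. It reaches $l=\lceil2\alpha k\rceil$ with probability at most
$$(e\mu/l)^l\le e^{-(2-o(1))\alpha kL}.$$
There are at most $(eN/\alpha)^{\alpha k}=e^{(1+o(1))\alpha kL}$ sets $U$ with $|U|\le\alpha k$. Hence almost every transversal $r$ satisfies:

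$(*)$ If $|U|\le\alpha k$, then fewer than $2\alpha k$ members of $r$ are exceptional for $U$.

Fix such an $r$ and a set $S$ with $|S|\le2k$. Choose $t$ uniformly from $(0,\alpha/4)$. Form $U$ by keeping each member of $S$ independently with probability $t$. Whp $|U|\le\alpha k$. We claim that each $j\notin S$ with $|\Delta_j(S)|>\beta$ is exceptional for $U$ with probability $1-o(1)$, uniformly in $j$ and $S$.

Let $W=\sum_{i\in S}x_i$ and
$$\chi(z)=\mathrm E_P[z^W\mid x_j=1]-\mathrm E_P[z^W].$$
Then $\mathrm E[\Delta_j(U)\mid t]=\chi(1-t)$. The polynomial $\chi$ is bounded by 2 on the complex unit disc, and $|\chi(0)|=|\Delta_j(S)|>\beta$. For every sequence $\eta_n\to0$, uniformly over polynomials with these two properties,
$$\Pr(|\chi(1-t)|\le\eta_n)\to0.\tag{4}$$
Indeed, by Montel's theorem, any sequence of such polynomials has a subsequence converging in the open disc to an analytic function. The limit is nonzero at 0, so its zeros are isolated. Dominated convergence gives (4) along the subsequence, which rules out a sequence of counterexamples.

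Next, let $P'$ be either $P$ or $P(\cdot\mid x_j=1)$. The variables are $(1/L)$-uncorrelated with asymptotically equal means, so $P'(x_i=1)=o(1)$ uniformly in $i\ne j$. For $i\in U$, the difference $P'(U\setminus\{i\})-P'(U)$ is the probability that $x_i$ is the only variable of $U$ equal to 1. These differences are uniformly $o(1)$ and sum to at most 1. Theorem 3(c) gives $\operatorname{Var}(P'(U)\mid t)=o(1)$. Thus $\Delta_j(U)-\chi(1-t)\to0$ in probability, uniformly. Together with (4), this proves the claim.

Suppose more than $\beta k=4\alpha k$ members of $r\setminus S$ had $|\Delta_j(S)|>\beta$. By the claim, some $U$ with $|U|\le\alpha k$ would make at least half of them exceptional. This contradicts $(*)$. □

**Proof of Theorem 1(i):** Let $\beta\to0$ slowly enough for Lemma 4 to remain valid, and let $\mathcal F$ be the resulting family. Take $r\in\mathcal F$, $A\subseteq r$, and a set $S$ disjoint from $A$ with $|S|\le k$. Add the members of $A$ to $S$ one at a time, using
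$$P(S'\cup\{j\})=(1-\theta_j)P(S')-\theta_j\Delta_j(S').$$
While more than $\beta k$ members remain, we can choose one with $|\Delta_j(S')|\le\beta$. Such a step multiplies the probability by $1-\theta$, up to an additive error $o(\theta)$. Each of the remaining steps, at most $\beta k$ in number, has error $O(\theta)$. Since $k\theta=O(1)$,
$$P(S\cup A)=(1-\theta)^{|A|}P(S)+o(1)=c^{|A|/k}P(S)+o(1).$$
Applying this twice gives (3).

By Lemma 3, $\mathcal F$ hits the target at
$$m=\lfloor k\ln N/K\rfloor=(1+o(1))\,T\ln(1/c)/K.$$
We can choose $c$, $b_1>a_1$ and $b_0<a_0$ so that $\ln(1/c)/K>\kappa_S-\varepsilon$. □

### 3.3 Fair Domains

Here $k$ is a constant, and the preceding argument does not apply. In the parity domain, for instance, patterns on disjoint variables can define the same event. We instead plant a random pattern and show that the resulting data differ little from unplanted data.

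**Lemma 5:** Fix $k\ge1$ and $s\in(0,1)$, and let $c=2^{-k}$ and $N\to\infty$. Let the $kN$ variables of $V_1,\dots,V_k$ be fair and $\delta$-uncorrelated, where $\delta\to0$ and $1/\delta=N^{o(1)}$. If $mK=(s+o(1))k\ln N$, then the transversals hit the target.

**Proof:** Put $\xi_j=1-2x_j$ and $\eta=\sqrt{2\delta}$. A signed average of $l$ of the $\xi_j$ has squared norm at most $1/l+\delta$. Consequently,
$$\#\{j:|\langle\xi_j,h\rangle|>\eta\}\le1/\delta\quad\text{whenever }\|h\|\le1.\tag{5}$$
Let $\mathcal F$ be the family of transversals with $|P(r)-c|\le\eta$. Choosing $r_1,\dots,r_k$ in turn and using (5) shows that $|\mathcal F|\ge(N-1/\delta)^k$.

For a distribution $\nu$ on $\mathcal F$, draw $\mathbf r\sim\nu$ and then $X\sim Q_{\mathbf r}$. Write $Q_\nu=\sum_r\nu(r)Q_r$ and
$$\Psi(\nu)=sH(\mathbf r)-I(\mathbf r;X).$$
We shall prove
$$\max_\nu\Psi(\nu)\le o(\ln N).\tag{6}$$
This suffices. For uniform $\nu$, it gives
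$$\mathrm{KL}(Q_\nu\|P^m)=mK+o(m)-I(\mathbf r;X)=o(m).$$
For fixed $\zeta>0$, the event $\mathcal E=\{\operatorname{dev}\le\zeta\}$ has $Q_\nu(\mathcal E)\to1$. Moreover, $Q_\nu(\mathcal E)\ln(1/P^m(\mathcal E))\le\mathrm{KL}(Q_\nu\|P^m)+\ln2$. So Lemma 2 applies.

From now on, let $\nu$ be a maximizer of $\Psi$, and fix $\beta>0$.

*Step 1: Divergence contracts at the maximizer.* Put $w(r)=-s\ln\nu(r)-\mathrm{KL}(Q_r\|Q_\nu)$. For every distribution $\mu$ on the support of $\nu$,
$$\Psi(\mu)=\mathrm E_\mu w-s\,\mathrm{KL}(\mu\|\nu)+\mathrm{KL}(Q_\mu\|Q_\nu).$$
Both divergences have zero derivative at $\mu=\nu$. Maximality thus forces $w$ to be constant on the support. Then $\Psi(\mu)\le\Psi(\nu)$ reads
$$\mathrm{KL}(Q_\mu\|Q_\nu)\le s\,\mathrm{KL}(\mu\|\nu).\tag{7}$$

*Step 2: Resampling escapes from small sets.* Let $\mathsf M$ be the Markov kernel that, from $r$, draws $X\sim Q_r$ and then draws a pattern from the conditional law of $\mathbf r$ given $X$. It preserves $\nu$. Call a sequence of distributions *$\gamma$-flat* if, after removal of mass $o(1)$, they are pointwise at most $N^\gamma\nu$. We claim that if $\mu$ is $\gamma$-flat, then $\mu\mathsf M$ is $\gamma'$-flat for every $\gamma'>s\gamma$.

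Remove the exceptional mass from $\mu$, and put $\ell=\ln(Q_\mu/Q_\nu)$. Take $\gamma''\in(s\gamma,\gamma')$ and let
$$\mathcal S=\{r:\mathrm E_{Q_r}\ell>\gamma''\ln N\}.$$
If $\mu(\mathcal S)>0$, then (7) applied to $\mu'=\mu(\cdot\mid\mathcal S)$ gives
$$\gamma''\ln N<\mathrm E_{Q_{\mu'}}\ell\le\mathrm{KL}(Q_{\mu'}\|Q_\nu)\le s\ln\frac{N^\gamma}{\mu(\mathcal S)}.$$
The middle inequality holds because $\mathrm{KL}(Q_{\mu'}\|Q_\mu)\ge0$. It follows that $\mu(\mathcal S)=o(1)$.

Changing one example changes $\ell$ by $O(1)$, since the densities are bounded above and below. Also $m=O(\ln N)$. Theorem 3(b), applied under each $Q_r$ with $r\notin\mathcal S$, yields $Q_\mu(\ell>\gamma'\ln N)=o(1)$. So $Q_\mu\le N^{\gamma'}Q_\nu$ apart from mass $o(1)$. The second half of $\mathsf M$ maps $Q_\nu$ to $\nu$, and the claim follows.

Let $\mathbf r^0,\mathbf r^1,\dots$ be the stationary chain. Whp $\nu(\mathbf r^0)\ge N^{-k-1}$, and point masses at such patterns are $(k+1)$-flat. Iterating the claim, they become $(\beta/4)$-flat after a constant number $t$ of steps. This holds for every sequence of such starting points, and hence uniformly. Thus, for any sets $\mathcal N(r)$ with $\nu(\mathcal N(r))\le N^{-\beta/2}$,
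$$\Pr(\mathbf r^t\in\mathcal N(\mathbf r^0))=o(1).\tag{8}$$

*Step 3: The data cannot predict the diffuse part of the pattern.* Define
$$G(r)=\{i:\nu(r_i\mid r_1,\dots,r_{i-1})\le N^{-\beta}\}.$$
For a fixed $G\subseteq\{1,\dots,k\}$, write $r_G=\{r_i:i\in G\}$ and
$$\phi_r=\mathbf 1[G(r)=G]\,(e_{r_G}-2^{-|G|})=\mathbf 1[G(r)=G]\;2^{-|G|}\sum_{\emptyset\ne A\subseteq G}\ \prod_{i\in A}\xi_{r_i}.$$

Suppose $\|h\|\le1$ and $|\langle\phi_r,h\rangle|>\eta$. Then the product for some $A$ has inner product with $h$ exceeding $\eta$ in absolute value. Let $i=\max A$. Given $r_1,\dots,r_{i-1}$, (5) leaves at most $1/\delta$ possible values of $r_i$. Each has conditional probability at most $N^{-\beta}$, because $i\in G(r)$. Hence, for large $N$,
$$\nu\{r:|\langle\phi_r,h\rangle|>\eta\}\le2^kN^{-\beta}/\delta\le N^{-\beta/2}.$$
Taking $h=\phi_{\mathbf r^0}$ and using (8), we get $\mathrm E\langle\phi_{\mathbf r^0},\phi_{\mathbf r^t}\rangle=o(1)$.

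The operator $\mathsf M$ is self-adjoint and positive semidefinite on $L^2(\nu;L^2(P))$, and $\phi$ has norm at most 1 there. Hölder's inequality for its spectral measure gives
$$\mathrm E\big\|\mathrm E[\phi_{\mathbf r}\mid X]\big\|^2=\langle\phi,\mathsf M\phi\rangle\le\langle\phi,\mathsf M^t\phi\rangle^{1/t}=o(1).\tag{9}$$

*Step 4: Every example brings new information.* Write $\mathbf G=G(\mathbf r)$ and $u=2^{-|\mathbf G|}$. Consider the $l$th example $x^l$, with label $\omega$. Let $\mathcal G$ consist of $\mathbf G$ and the preceding examples, and put $p(x)=\mathrm E[e_{\mathbf r}(x)\mid\mathcal G]$. Then $\int p\,dP=c+o(1)$. Since $e_r\le e_{r_G}$, Jensen's inequality and (9) give
$$\mathrm E\int(p-u)_+\,dP\le\sum_G\mathrm E\big\|\mathrm E[\phi_{\mathbf r}\mid X]\big\|=o(1),$$
where each summand uses the $\phi$ belonging to $G$.

The function $\Phi=g_\omega\ln g_\omega$ is convex and Lipschitz on $[0,1]$. Therefore
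$$\Phi(y)\le(1-y/u)\Phi(0)+(y/u)\Phi(u)+O((y-u)_+).$$
Put $v=c/u=c^{1-|\mathbf G|/k}$. By (2), $(1-v)\Phi(0)+v\Phi(u)=d(q_\omega(v)\|v)$. Lemma 1 now gives
$$I(\mathbf r;x^l\mid\mathcal G)=d(b_\omega\|c)-\mathrm E\int\Phi(p)\,dP+o(1)\ge\frac{\mathrm E|\mathbf G|}{k}\,d(b_\omega\|c)-o(1),$$
uniformly in $l$. As $\mathbf G$ is a function of $\mathbf r$, the chain rule yields
$$I(\mathbf r;X)\ge I(\mathbf r;X\mid\mathbf G)\ge s\,\mathrm E|\mathbf G|\ln N-o(\ln N).$$

Finally, let $\nu_i=\nu(\mathbf r_i\mid\mathbf r_1,\dots,\mathbf r_{i-1})$. For $i\notin\mathbf G$ we have $\ln(1/\nu_i)\le\beta\ln N$. For every $i$ we have $\ln(1/\nu_i)\le\ln N+1/(N\nu_i)$, and $\mathrm E[1/(N\nu_i)]\le1$. Hence
$$H(\mathbf r)\le\mathrm E|\mathbf G|\ln N+k\beta\ln N+k.$$
Thus $\Psi(\nu)\le(k\beta+o(1))\ln N$. Since $\beta$ was arbitrary, (6) follows. □

**Proof of Theorem 2(i):** Put $L=\ln(n/\lambda)$, $\delta=L^{-2}$ and $m=\lfloor(\kappa_R-\varepsilon)L\rfloor$. Choose $k$ with $(\kappa_R-\varepsilon)\Lambda(2^{-k})<k$. Select $kN$ variables that are $\delta$-uncorrelated, with $\ln N=(1+o(1))L$, and divide them into $k$ groups. If $a_0>0$, Lemma 5 finishes the proof.

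Let $a_0=0$. We must now avoid every false example. Choose $b_1>a_1$ and $\beta>0$ so that $(\kappa_R-\varepsilon)K<(1-\beta)k$ for all $b_0\in(0,c)$. Split each group into $\lfloor N^\beta\rfloor$ equal parts, discarding remainders. This gives $\lfloor N^\beta\rfloor$ disjoint systems of groups, and Lemma 5 applies to each.

Let $\mathcal H$ be the set of transversals with $f(r,X_1)\ge(a_1+b_1)/2$. By Markov's inequality for the number of failing systems, whp at least $N^\beta/2$ members of $\mathcal H$ have $f(r,X_0)\le2b_0$.

Let $y_1,\dots,y_{m_0}$ be the false examples. For $\tau\in(0,1)$, put
$$Z_l=\sum_{r\in\mathcal H}\ \prod_{i\le l}(1-e_r(y_i))\prod_{i>l}\tau^{e_r(y_i)}.$$
It suffices to show $Z_{m_0}>0$. Choose the constant $\tau$ so small that $e^{-3\tau m}\ge N^{-\beta/4}$. Then choose $b_0$ so small that $Z_0\ge\frac12N^\beta\tau^{2b_0m}\ge N^{3\beta/4}$ whp.

Fix $l$, and delete the factor involving $y_l$ from each summand of $Z_l$. This leaves weights at most 1 that do not depend on $y_l$. Their total $W_l$ is at least $Z_{l-1}$. Let $p_l$ be the weighted average of the $e_r$. We claim that
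$$W_l\ge N^{\beta/2}\quad\Longrightarrow\quad P(p_l>3/4)=O(\delta).\tag{10}$$

Draw $r$ in proportion to its weight. Call a variable *heavy* if it belongs to $r$ with probability above $\delta$. Each group has at most $1/\delta$ heavy variables. So all members of $r$ are heavy with probability at most $\delta^{-k}N^{-\beta/2}=o(1)$. Otherwise pick the first member of $r$ that is not heavy, and let $\pi_j\le\delta$ be the probability of picking $j$. Then
$$p_l\le\tfrac12+\tfrac12\sum_j\pi_j\xi_j+o(1),\qquad\Big\|\sum_j\pi_j\xi_j\Big\|^2\le2\delta.$$
Chebyshev's inequality proves (10).

Since $m\delta\to0$, whp no $l$ has both $W_l\ge N^{\beta/2}$ and $p_l(y_l)>3/4$. When $p=p_l(y_l)\le3/4$, we have
$$Z_l/Z_{l-1}=(1-p)/(1-p+\tau p)\ge e^{-3\tau}.$$
Induction gives $Z_l\ge Z_0e^{-3\tau l}\ge N^{\beta/2}$ for all $l\le m_0$. □

## 4. Upper Bounds on the Needed Data Size

### 4.1 Counting Frequent Patterns

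Let $F(c)$ be the number of patterns with $P(r)\ge c$.

**Lemma 6:** For every domain and all $c,\eta\in(0,1)$,
$$F(c)\le3^{\lambda/(c\eta^2\theta)}\sum_{i\le k_c}\binom{2n}{i},\qquad k_c=\left\lfloor\frac{\ln c}{\ln(1-(1-\eta)\theta)}\right\rfloor.$$

**Proof:** Say that a pattern $r'$ *biases* $j$ if $|P(x_j=1\mid r')-\theta_j|>\eta\theta_j$. If $P(r')\ge c$, then (1) with $h=\mathbf 1_{r'}/P(r')$ shows that $r'$ biases at most $\lambda/(c\eta^2\theta)$ variables. Adding a literal on any other variable multiplies $P(r')$ by at most $1-(1-\eta)\theta$.

Given $r$ with $P(r)\ge c$, start with the empty pattern $r'$. As long as possible, add a literal of $r$ whose variable is not biased by the current $r'$. This stops after at most $k_c$ steps. The final $r'$ biases every variable of $r$. So $r$ is specified by $r'$ and one of three choices for each biased variable. □

**Proof of Theorems 1(ii) and 2(ii):** In the sparse case, let $\varphi(c)=\ln(1/c)$ and $\kappa=\kappa_S$. In the fair case, let $\varphi(c)=\lfloor\log_2(1/c)\rfloor$, $\kappa=\kappa_F$ and $T=\ln n$. In both cases $\varphi\le\kappa\Lambda$ and $\ln(2n)\le(1+o(1))T$. For fixed $c$ and $\zeta>0$, Lemma 6 with small $\eta$ gives, for large $n$,
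$$\ln F(c)\le(\varphi(c)+\zeta)T+O(\lambda/\theta).\tag{11}$$

We first treat rare patterns. As $c\to0$, we have $\Lambda(c)\to\infty$ and $\Lambda(c)-\rho d(a_1\|c)\to0$. So we can fix $c_*<\bar a$ with
$$\varphi(c_*)+2\le(\kappa+\varepsilon)\rho\,d(a_1\|c_*).$$
List the literals of each pattern in order of index. If an $(a_1,a_0)$-pattern has probability below $c_*$, consider its shortest prefix with probability below $c_*$. This prefix also has frequency at least $a_1$ in $X_1$. There are at most $2nF(c_*)$ such prefixes. By Theorem 3(a), the probability that one of them is so frequent is
$$O\big(nF(c_*)e^{-m\rho d(a_1\|c_*)}\big).$$
By (11), this is $o(1)$ if $C$ is large enough.

Next, a pattern of probability $c$ is an $(a_1,a_0)$-pattern with probability $O(e^{-m\Lambda(c)})$, uniformly for $c\in[c_*,\bar a]$. For $c\ge\bar a$, the bound $O(e^{-m\Lambda(\bar a)})$ holds. Cover $[c_*,1]$ by $[\bar a,1]$ and finitely many short subintervals of $[c_*,\bar a]$. By continuity, we can arrange on each interval, with left endpoint $c'$, that
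$$(\kappa+\varepsilon/2)\inf\Lambda\ge\kappa\Lambda(c')\ge\varphi(c').$$
The interval contributes $O(F(c')e^{-m\inf\Lambda})$. By (11), this is $o(1)$ for small $\zeta$ and large $C$. □

The upper bounds also apply when the labels are informative.

**Corollary 2:** Draw the true examples from $P$ and the false examples from an arbitrary distribution $P_0$. At the sizes in Theorems 1(ii) and 2(ii), whp every $(a_1,a_0)$-pattern satisfies $P(r)>P_0(r)$.

**Proof:** A pattern with $P_0(r)\ge P(r)$ is no more likely to be infrequent in $X_0$ than it is when $P_0=P$. The argument for rare patterns uses only $X_1$. □

### 4.2 Tightness

*The size $\kappa_R\ln(n/\lambda)$ is attained.* In the random domain, the expected number of good patterns is at most $\sum_{k\ge1}(2n)^ke^{-(m-O(1))\Lambda(2^{-k})}$. This tends to 0 for $m\ge(\kappa_R+\varepsilon)\ln n$. With Theorem 2(i), the needed size is $\kappa_R\ln n$. Now repeat each of $n/\lambda$ independent fair variables $\lambda$ times. The largest eigenvalue becomes $\lambda$, and the needed size is $\kappa_R\ln(n/\lambda)$.

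*The constant $\kappa_F$ is attained when $a_0>0$.* Suppose $\kappa_F>\kappa_R$. The monotonicity of $\Lambda$ gives $\kappa_F=k/\Lambda(\bar a)$ with $k=\lfloor\log_2(1/\bar a)\rfloor$. Take $n/2$ independent pairs of fair variables, each pair being $(0,0)$ with probability $\bar a^{1/k}\le1/2$. Then $\lambda\le2$. Apply Lemma 3 with $c=\bar a$ to the disjunctions of the pairs. Together with Theorem 2(ii), it shows that the needed size is $\kappa_F\ln n$.

*The term $\lambda/\theta$ is necessary.* Let $0<a_0<a_1<1/2$, and take a block of $h\le n$ variables with $h\theta\to\infty$. With probability $1/2$, exactly one uniformly chosen variable of the block equals 1. Otherwise its variables are independent with mean $2\theta-1/h$. All other variables are independent with mean $\theta$. Every mean equals $\theta$, and correlations within the block lie in $[0,2\theta]$. So $\lambda\le1+2h\theta$.

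Let $m=\lfloor a_0h\rfloor$. Let $S$ consist of the block variables that are 0 in all true examples of the first kind. Then $f(S,X_1)\ge1/2-o(1)$ whp. Also $|S|\ge(1-a_0)h$, so $P(S)\le a_0/2+o(1)$. Since $S$ is independent of $X_0$, it is deceptive whp, at a size $m=\Omega(\lambda/\theta)$. Taking $h$ to be a large multiple of $T$ shows that $o(\ln n\theta)$ in Corollary 1 cannot be replaced by $O(\ln n\theta)$.

*Theorem 1(i) requires $a_0>0$.* Let $\theta=n^{-2/3}$. Output the zero vector with probability $n^{-1/3}$, and otherwise output independent bits, adjusted to give overall mean $\theta$. Then $\lambda=2+o(1)$. At $m=\lfloor\sqrt n\rfloor=o(T)$, whp no literal $x_j=1$ is frequent in $X_1$, and $X_0$ contains the zero vector. Hence no $(a_1,0)$-pattern exists.

## 5. Conclusion

We asked how much independence is needed for random data to predict the size at which deceptive patterns vanish. For sparse variables, weak pairwise correlation already determines this size asymptotically, and we found the exact range of $\lambda$ in which this is guaranteed. For fair variables, the random domain on $n/\lambda$ variables gives a lower bound for every domain, and we gave a tight upper bound.

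Our results are asymptotic, and Lemma 4 uses compactness. Explicit error terms for data sets as small as those in [9] remain open. So does the extension of the lower bounds to arbitrary means.
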